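# A Simple Recurrent Neural Network for Nonconvex Quadratic Programming, with a Sharp Gain Threshold in Standard Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection neural networks obtained by variable substitution were designed for convex quadratic programming (QP). We show that one of them needs no convexity if its multiplier gain $\mu$ is large enough. Consider a solvable QP with equality constraints and bounds, whose Hessian has its eigenvalues in $[-\rho,L]$, where $\rho,L\ge0$. Every trajectory converges exponentially to a Karush-Kuhn-Tucker (KKT) point if $\mu\sigma^2>\rho\max\{1,L\}$. Here $\sigma$ is the least singular value over all independent sets of columns of the constraint matrix. Whenever the four parameters violate this inequality, some problem has a nonconvergent trajectory. With general inequality constraints and nonnegative initial multipliers, exponential convergence holds above another explicit gain. One more integrator, which tunes the gain, then gives convergence for every solvable QP. Above either threshold, an equilibrium of the constant-gain network is Lyapunov stable exactly when it corresponds to a local minimizer.

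**Keywords:** Recurrent neural network, Nonconvex quadratic programming, Augmented Lagrangian, Global convergence, Stability analysis.

## 1 Introduction

We study the quadratic programming (QP) problem

$$\begin{array}{ll}\text{minimize}& f(x)=\frac12x^TQx+p^Tx\\ \text{subject to}& Ax=b,\ Cx\le d,\ x\in X,\end{array}\tag{1}$$

where $A\in\Re^{k\times n}$, $C\in\Re^{m\times n}$, and $X$ is a closed box, possibly unbounded. The matrix $Q$ is symmetric and may be indefinite. The problem is in *standard form* if $m=0$ and $A\ne0$.

For convex problems, several recurrent networks solve (1) without slack variables, matrix inverses or step size conditions [1–4]. The analysis of Xia's network [2] assumes that $Q$ is positive definite, and Gao's network [3] admits semidefinite $Q$ at the price of some extra connections. Hu and Zhang [1] removed this price by substituting amplifier outputs for states. They obtained

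$$\frac{d}{dt}\begin{pmatrix}x\\y\\z\end{pmatrix}=-\lambda\begin{pmatrix}2(x-\tilde x)\\ y-\tilde y\\ 2(A\tilde x-b)\end{pmatrix},\tag{2}$$

where $\tilde y=(y+Cx-d)^+$ and $\tilde x=\mathcal P_X(x-\nabla f(x)-C^T\tilde y+A^Tz)$, and suggested that substitution might lead to more powerful models. Substitution thus takes the circuit from definite to semidefinite $Q$. Can it dispense with convexity altogether, and how much negative curvature can a given circuit tolerate?

Existing nonconvex results do not answer this question. The classical theory of augmented Lagrangian flows and networks is local [6, 7]. Global results concern nonsmooth penalty networks [8], primal descent systems [9], or primal-dual methods without bounds [10]. With bounds, the method of multipliers can diverge for every fixed penalty [11].

The closest work is that of Zhang and Luo [12, 13]; see also [14]. They make a discrete primal-dual iteration converge, linearly in the quadratic case, by adding a smoothed copy of $x$ and imposing sufficient step size conditions. In a circuit, that copy would cost $n$ more integrators. We borrow their idea of adding a duality gap to the energy and controlling it by an error bound.

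We prove the following for the network (4) below. It has the same blocks as (2) and includes (2) for problems in standard form.

- In standard form, all trajectories converge exponentially to KKT points if $\mu\sigma(A)^2>\rho\max\{1,L\}$, and this threshold is exact in terms of $\mu,\sigma(A),\rho,L$ (Theorems 2 and 3).
- For general (1) and $y(0)\ge0$, another explicit gain suffices. A self-tuning gain gives convergence with no condition on the matrices (Theorem 4).
- For a smooth nonquadratic objective in standard form, with $X$ bounded and $x(0)\in X$, all cluster points are stationary if $\mu\sigma(A)^2>\rho\max\{2,L\}$ (Theorem 5).
- For QP with a constant gain above either threshold, the stable equilibria correspond exactly to local minimizers. For almost all data, almost every trajectory finds one (Theorem 6).

Global optimality is not claimed, since (1) is NP-hard.

In what follows, $\|\cdot\|$ is the Euclidean or spectral norm, $\Omega$ is the feasible set, and $N_X$ is the normal cone of $X$. The numbers $\rho,L\ge0$ satisfy $-\rho I\preceq Q\preceq LI$. As in [1], problem (1) is assumed to be *solvable*, that is, to have an optimal solution. We also assume that $m\ge1$ or $A\ne0$.

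## 2 Formulation of the Model

The KKT conditions of (1) are

$$x=\mathcal P_X(x-\nabla f(x)-C^Ty+A^Tz),\qquad y=(y+Cx-d)^+,\qquad Ax=b.\tag{3}$$

Feeding the output of the first projection to both multipliers gives

$$\frac{d}{dt}\begin{pmatrix}x\\y\\z\end{pmatrix}=\begin{pmatrix}\tilde x-x\\ \mu(\tilde y-y)\\ \mu(b-A\tilde x)\end{pmatrix},\tag{4}$$

where $\mu>0$ and, from now on,

$$\tilde x=\mathcal P_X(x-\nabla f(x)-C^Ty+A^Tz),\qquad \tilde y=(y+C\tilde x-d)^+.$$

This wiring is not new for convex problems; cf. [4, 5]. Its right-hand side is globally Lipschitz. Since $\dot y\ge-\mu y$, the set $U=\{u=(x,y,z):y\ge0\}$ is forward invariant, and we take it as the state space. Comparing (3) with (4) gives the following.

**Theorem 1.** *The equilibria of* (4) *are exactly the KKT points of* (1).

Like (2), the network has $n+m+k$ integrators and $n+m$ amplifiers, and applies each of $Q,A,A^T,C,C^T$ once.

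In standard form, (2) is (4) with $\mu=1$, up to the unit of time. Any other gain is obtained from (2) by multiplying $A$ and $b$ by $\sqrt\mu$ and rescaling $z$. Moreover, the variable $\hat z=z+\mu(Ax-b)$ turns (4) into

$$\dot x=\mathcal P_X\big(x-\nabla f(x)+A^T\hat z-\mu A^T(Ax-b)\big)-x,\qquad \dot{\hat z}=\mu(b-Ax).$$

This is a projected primal-dual flow of the augmented Lagrangian, and for $\mu=1$ it is Gao's network. Our results in standard form apply to these systems too.

For a nonzero matrix $A$, let $A_J$ be the submatrix with column set $J$, and define

$$\sigma(A)=\min\{\sigma_{\min}(A_J): J\ne\emptyset,\ A_J\text{ has independent columns}\}.$$

We use the residuals

$$e=\tilde x-x,\qquad r=(r_y,r_z)=(\tilde y-y,\ b-A\tilde x),$$

and the vectors $s=A^Tz-C^Ty-\nabla f(x)-e$ and $w=(d-C\tilde x-y)^+$. By the definitions of the projections,

$$s\in N_X(\tilde x),\qquad C\tilde x-d=r_y-w,\qquad \tilde y^Tw=0.\tag{5}$$

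Finally, put

$$R=\|r\|^2+y^Tw,\qquad D=\|e\|^2+\mu R.$$

On $U$, the function $D$ is nonnegative and vanishes exactly at the equilibria.

## 3 Convergence Analysis

Along a trajectory, the quantities just defined are locally Lipschitz in $t$. Relations between derivatives are understood to hold almost everywhere. The first lemma is a standard proximity bound (cf. [15]), proved here with the constant we need.

**Lemma 1.** *Let $A\ne0$ and $v\in\Re^n$. There is a vector $\delta$, with each $\delta_i$ between $0$ and $v_i$, such that $A\delta=Av$ and $\sigma(A)\|\delta\|\le\|Av\|$.*

*Proof.* After changing the signs of columns, assume $v\ge0$. Let $\delta$ minimize $\sum_i\delta_i$ subject to $0\le\delta\le v$ and $A\delta=Av$, and let $J$ be its support. No nonzero nonnegative vector in $\ker A$ is supported in $J$, since a small multiple of it could be subtracted from $\delta$. Hence the polyhedron $\{v'\ge0:\operatorname{supp}v'\subseteq J,\ Av'=Av\}$ is bounded, and $\delta$ is a convex combination of its vertices. Each vertex is supported on independent columns, so its norm is at most $\|Av\|/\sigma(A)$. ∎

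Define $M=\frac12\|r\|^2+y^Tw$ and $K=\frac12e^T(I+Q)e+\mu M$. We also use the forward-backward envelope [16] of the Lagrangian,

$$\Phi(u)=\min_{v\in X}\Big\{f(x)+\nabla f(x)^T(v-x)+\tfrac12\|v-x\|^2+y^T(Cv-d)+z^T(b-Av)\Big\}.$$

The unique minimizer is $\tilde x$. Hence $\Phi$ has the Lipschitz gradient

$$\nabla\Phi=\big((Q-I)e,\ r_y-w,\ r_z\big).$$

**Lemma 2.** *Along* (4), *even if $\mu$ varies differentiably with time,*

$$\dot\Phi=e^TQe-\|e\|^2+\mu R,\tag{6}$$

$$\mu\dot M\le-(Qe+\dot e)^T(e+\dot e),\tag{7}$$

$$\dot K\le-e^TQe-\|\dot e\|^2+\dot\mu M.\tag{8}$$

*Proof.* Equation (6) follows from the gradient formula and $r_y^Tw=-y^Tw$. Next,

$$M=\tfrac12\|b-A\tilde x\|^2+\max_{y'\ge0}\Big\{(y'-y)^T(C\tilde x-d)-\tfrac12\|y'-y\|^2\Big\},$$

with maximizer $\tilde y$. Differentiating gives

$$\dot M=\dot{\tilde x}^T(C^Tr_y-A^Tr_z)-\mu y^Tw.$$

The normal cone is monotone, so $\dot s^T\dot{\tilde x}\ge0$. Substituting $\dot s=\mu(A^Tr_z-C^Tr_y)-Qe-\dot e$ and $\dot{\tilde x}=e+\dot e$ yields (7). Adding $e^T(I+Q)\dot e+\dot\mu M$ yields (8). ∎

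The next two lemmas follow the error bound method of Luo and Tseng [18].

**Lemma 3.** *The objective takes finitely many values on the equilibria. There is $c>0$ such that, whenever $u\in U$ and $\|e\|^2+R\le1/c$, some equilibrium $u^*$ satisfies*

$$\|u-u^*\|^2+|\Phi(u)-f(x^*)|\le c(\|e\|^2+R).$$

*Proof.* Cover the space by finitely many closed polyhedra, on each of which every activation stays on one linear piece. On each polyhedron, $(e,r)$ is affine, and for every $j$ either $\tilde y_j$ or $w_j$ vanishes identically.

At an equilibrium, $\Phi(u^*)=f(x^*)$ and $\nabla\Phi(u^*)=(0,-w^*,0)$. The equilibria in one polyhedron form a convex set, and this gradient is orthogonal to their differences. Hence $f$ is constant on that set.

The image of each polyhedron under $(e,r)$ is closed. If $(e,r)$ is small enough, a polyhedron containing $u$ therefore contains an equilibrium. By Hoffman's bound [17], it contains one with $\|u-u^*\|=O(\|(e,r)\|)$. Then

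$$\Phi(u)=f(x^*)-y^Tw^*+O(\|u-u^*\|^2).$$

Since $\tilde y^Tw^*=0$, we have $y^Tw^*=y^Tw+r_y^T(w-w^*)=O(\|e\|^2+R)$. ∎

Call a function $V$ on $U$ an *energy* if it is locally Lipschitz along trajectories and the following hold for some $c>0$.

- **(E1)** $V(u)\ge f(\bar x)$ for some $\bar x\in\Omega$ with $\|\bar x-\tilde x\|\le c\|r\|$.
- **(E2)** $\dot V\le-D/c$.
- **(E3)** If $D\le1/c$, some equilibrium $u^*$ satisfies $\|u-u^*\|^2+|V(u)-f(x^*)|\le cD$.

If the gain varies, $V$ may depend on $\mu$, but $c$ may not.

**Lemma 4.** *If an energy exists, then $\int_t^\infty\sqrt D$ is finite and tends to zero exponentially. If $\mu$ is constant, the trajectory converges exponentially to an equilibrium.*

*Proof.* Suppose first that $0\le V-\bar V\le c'D$ on an interval $[t_1,t_2)$, for constants $\bar V$ and $c'$. By (E2), $V-\bar V$ decays there at the exponential rate $1/(cc')$. On a subinterval of length at most one starting at $t$, the Cauchy-Schwarz inequality gives $\int\sqrt D\le\sqrt{c(V(t)-\bar V)}$. Summing these bounds,

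$$\int_{t_1}^{t_2}\sqrt D\,dt\le c''\sqrt{V(t_1)-\bar V},\tag{9}$$

where $c''$ depends only on $c$ and $c'$.

By (E1) and (E2), $V$ decreases to a finite limit $\bar V$, and $D$ is integrable. Thus $D\to0$ along some sequence of times. By (E3), $\bar V$ is one of the finitely many equilibrium values.

Choose $\gamma\in(0,1)$ so that distinct equilibrium values differ by more than $2\gamma$. Eventually $V-\bar V\le\gamma$. At such times, if $D\le\gamma/c$, the value $f(x^*)$ in (E3) must be $\bar V$, so $V-\bar V\le cD$. If $D>\gamma/c$, the same inequality is immediate. Hence (9) applies with $t_2=\infty$ for all large $t_1$.

For constant $\mu$, the last assertion follows from $\|\dot u\|^2\le\max\{1,\mu\}D$. ∎

We now construct the main energy. Let (1) be in standard form, so that $r=b-A\tilde x$. Let $\mu$ be constant, and suppose that

$$g:=\mu\,\sigma(A)^2>\rho\max\{1,L\}.\tag{10}$$

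Choose $\rho'>\rho$ and $L'>\max\{1,L\}$ with $\rho'L'=g$, and put

$$a=g+L'-\rho',\qquad \pi(q)=g+(a-g)q-q^2=(L'-q)(q+\rho').$$

Then $\pi>0$ on $[-\rho,L]$. Also $a-L'=\rho'(L'-1)>0$, so $a>\max\{1,L\}$. Define the linear programming gap

$$\Gamma=\max_{v\in X}s^Tv-\max_{v\in\Omega}s^Tv\ \ge0.$$

**Lemma 5.** *Under* (10), *the function*

$$V_1=\Phi+2\Gamma+\frac{aK-e^TQe}{g}$$

*is an energy.*

*Proof.* The first maximum in $\Gamma$ is attained at $\tilde x$. The second is therefore finite and is attained at some $v^\circ\in\Omega$. Apply Lemma 1 to $v^\circ-\tilde x$ and put $\bar x=\tilde x+\delta$. Then

$$\bar x\in\Omega,\qquad A\delta=r,\qquad g\|\delta\|^2\le\mu\|r\|^2.\tag{11}$$

Since $X$ is a box, $s_i(v_i^\circ-\tilde x_i)\le0$ for every $i$. Hence $s^T\bar x\ge s^Tv^\circ$, so $\bar x$ also attains the second maximum, and $\Gamma=-s^T\delta$.

*Proof of* (E2). Both maxima are locally Lipschitz in $t$, because $s$ is locally Lipschitz and the maximizers $\tilde x,\bar x$ are locally bounded. Fix a time $t$ at which the maxima and $s$ are differentiable. The functions $s(\cdot)^T\tilde x(t)$ and $s(\cdot)^T\bar x(t)$ touch the respective maxima from below at $t$. Therefore

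$$\dot\Gamma=-\dot s^T\delta=-\mu\|r\|^2+(Qe+\dot e)^T\delta.$$

Put $\beta=\sqrt\mu\,\|r\|-\|Qe+\dot e\|/\sqrt g$. By (6) and (11),

$$\dot\Phi+2\dot\Gamma\le e^TQe-\|e\|^2+\frac1g\|Qe+\dot e\|^2-\beta^2.\tag{12}$$

The cross term $2e^TQ\dot e/g$ is cancelled by the derivative of $-e^TQe/g$. Using (8), we obtain

$$\dot V_1\le-\frac1g\,e^T\pi(Q)e-\frac{a-1}{g}\|\dot e\|^2-\beta^2.$$

The first two terms control $\|e\|^2$ and $\|\dot e\|^2$, and hence $\|Qe+\dot e\|^2$. Together with $\beta^2$, they control $\mu\|r\|^2$. This proves (E2).

*Proof of* (E1). In the sum $\Phi+\Gamma$ the terms $z^Tr$ cancel, leaving

$$\Phi+\Gamma=f(x)+\nabla f(x)^T(e+\delta)+\tfrac12\|e\|^2+e^T\delta.\tag{13}$$

The first two terms equal $f(\bar x)-\frac12(e+\delta)^TQ(e+\delta)$. Write $e$ and $\delta$ in an orthonormal eigenbasis of $Q$, with eigenvalues $q_i$. From $\Gamma\ge0$ and (11),

$$2\big(V_1-f(\bar x)\big)\ge\sum_i\Big[(a-q_i)\delta_i^2+2(1-q_i)e_i\delta_i+\Big(1-q_i+\frac{a+aq_i-2q_i}{g}\Big)e_i^2\Big].$$

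Each binary form has leading coefficient $a-q_i>0$ and determinant

$$\frac{(a-1)\pi(q_i)+(a-q_i)^2}{g}>0.$$

This proves (E1).

*Proof of* (E3). The box has finitely many faces, and their images under $A$ are closed. For small $\|r\|$, the smallest face containing $\tilde x$ therefore meets $\Omega$. The function $s^Tv$ is constant on this face, so $\Gamma=0$. Then $V_1=\Phi+O(D)$, and Lemma 3 applies. ∎

Lemmas 4 and 5 give the main result.

**Theorem 2.** *Let* (1) *be solvable and in standard form, and let*

$$\mu\,\sigma(A)^2>\rho\max\{1,L\}.$$

*Then, from every initial state in $\Re^{n+k}$, the trajectory of* (4) *converges exponentially to a KKT point.*

The feasible set may be unbounded, the KKT points need not be isolated, and the multipliers need not be unique. For convex problems one can take $\rho=0$, and the condition disappears. For nonconvex problems it cannot be weakened, as we show next.

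**Theorem 3.** *Let $\mu>0$ and $\rho,L\ge0$. In each of the following cases there is a solvable problem in standard form, with $-\rho I\preceq Q\preceq LI$, for which* (4) *has a nonconvergent trajectory.*

1. *The matrix $A\ne0$ is prescribed and $\mu\sigma(A)^2\le\rho$.*
2. *The value $\sigma=\sigma(A)$ is prescribed and $\rho<\mu\sigma^2\le\rho L$.*

*Except possibly when $\mu\sigma^2=\rho L$ in case 2, the box can be taken bounded and the trajectory periodic.*

*Proof.* Write $\sigma=\sigma(A)$ and $g=\mu\sigma^2$.

1) Choose $J$ and a unit vector $h$ supported in $J$ with $A_J^TA_Jh_J=\sigma^2h_J$. Take $Q=-gI$ and $b=0$. For $i\in J$ take $X_i=[-1,1]$ and $p_i=0$. For $i\notin J$ take $X_i=[0,1]$ and $p_i=1$. Near the origin, the plane $x=\alpha_1h$, $z=\alpha_2Ah$ is invariant, with

$$\dot\alpha_1=g\alpha_1+\sigma^2\alpha_2,\qquad \dot\alpha_2=-\mu(1+g)\alpha_1-g\alpha_2.$$

This system has trace zero and determinant $g>0$. Its small nonzero solutions are periodic trajectories of (4).

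2) Take $A=(\sigma,0)$, $b=0$, $p=0$ and $X=\Re^2$. Here $\tau:=g+L-\rho>L>1$. Put

$$\omega^2=\frac{\rho L-g}{\tau-1},\qquad q=\frac{\tau\omega^2}{g}=\frac{\tau}{\tau-1}\Big(\frac{\rho L}{g}-1\Big).$$

Then $0\le q\le\frac{L}{L-1}(L-1)=L$. Choose $Q$ with eigenvalues $-\rho,L$ and $Q_{22}=q$. On the feasible line $f=qx_2^2/2$, so the problem is solvable.

The network is linear, with characteristic polynomial

$$\zeta(\zeta-\rho)(\zeta+L)+g(\zeta+1)(\zeta+q)=(\zeta+\tau)(\zeta^2+\omega^2).$$

If $g<\rho L$, there are nonconstant periodic trajectories, and the small ones persist for $X=[-1,1]^2$. If $g=\rho L$, zero is a double eigenvalue, while the equilibria form only the line $x_1=0$, $\sigma z=Q_{12}x_2$. The resulting Jordan block gives an unbounded trajectory. ∎

In particular, when $L\le1$ the critical gain is exactly $\rho/\sigma(A)^2$ for each individual matrix $A$.

Slack variables would bring any problem (1) under Theorem 2, but a larger gain makes them unnecessary. Put

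$$B=\begin{pmatrix}A&0\\C&I\end{pmatrix},\qquad \theta=\|C\|+\frac1{\sigma(B)},\qquad \ell=\max\{1,\|Q-I\|\},$$

and

$$\Psi(x)=\min_{v\in\Omega}\Big\{f(x)+\nabla f(x)^T(v-x)+\tfrac12\|v-x\|^2\Big\}.$$

The following lemma is the part of our argument closest to [12, 13].

**Lemma 6.** *If $\mu\ge4\ell^2\theta^2$ and $0\le\dot\mu\le\mu/4$, then $V_2=2\Psi-\Phi+K$ is an energy.*

*Proof.* The minimizer in $\Psi$ is $\bar x=\mathcal P_\Omega(\xi)$, where $\xi=x-\nabla f(x)$. Put $\delta=\bar x-\tilde x$. We first show that $\|\delta\|\le\theta\|r\|$.

The points $(\tilde x,w)$ and $(\bar x,d-C\bar x)$ lie in the box $X\times\Re^m_+$, and $B$ maps the second minus the first to $(r_z,-r_y)$. By Lemma 1, this difference is a sum $(\delta',w')+(h,w'')$ of two vectors with the same coordinatewise signs, where

$$\|\delta'\|\le\|r\|/\sigma(B),\qquad Ah=0,\qquad Ch=-w''.$$

Consequently $\bar x-h\in\Omega$, $\tilde x+h\in X$ and $w+w''\ge0$. These three facts give, respectively,

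$$(\bar x-\xi)^Th\le0,\qquad s^Th\le0,\qquad \tilde y^TCh\le0.$$

Since $\xi-\tilde x=s+C^T\tilde y-C^Tr_y-A^Tz$, it follows that $\delta^Th\le-r_y^TCh$. Using $\|h\|\le\|\delta\|$, we get

$$\|\delta\|^2=\delta^Th+\delta^T\delta'\le\theta\|r\|\,\|\delta\|,$$

as claimed.

Now $\nabla\Psi=(Q-I)(e+\delta)$, and $M\le R$. By (6) and (8),

$$\dot V_2\le-D+2\ell\theta\|e\|\,\|r\|+\dot\mu M\le-\tfrac12D+\tfrac14\mu R\le-\tfrac14D.$$

This is (E2). Since $y\ge0$, we have $\Psi\ge\Phi$, and hence

$$V_2\ge\Psi+K=f(\bar x)+\|e\|^2+e^T(I-Q)\delta+\tfrac12\delta^T(I-Q)\delta+\mu M.$$

The right-hand side is at least $f(\bar x)+(\frac12\mu-\frac34\ell^2\theta^2)\|r\|^2$, which gives (E1).

Finally, $\nabla\Psi$ is Lipschitz, and every equilibrium satisfies $\Psi(x^*)=f(x^*)$ and $\nabla\Psi(x^*)=0$. Also $|K|=O(D)$, uniformly in $\mu$. Thus (E3) follows from Lemma 3. ∎

Condition numbers of this kind are hard to estimate in general [19]. As in high-gain adaptive control [20], the network can instead find its own gain.

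**Theorem 4.** *Let* (1) *be solvable, with $Q$ any symmetric matrix, and let $y(0)\ge0$.*

1. *For every constant gain $\mu\ge4\ell^2\theta^2$, the trajectory of* (4) *converges exponentially to a KKT point.*
2. *If the gain obeys*
$$\dot\mu=\min\{1,\|e\|+\|r\|\},\qquad\mu(0)>0,$$
*then it tends to a finite limit, and the trajectory has finite length and converges to a KKT point.*

*Proof.* Part 1 follows from Lemmas 4 and 6.

For part 2, put $\varphi=\|e\|+\|r\|$. The solution exists for all $t\ge0$ because $\mu(t)\le\mu(0)+t$. If $\mu$ were unbounded, Lemma 6 would apply from some time on. Lemma 4 would then make $\varphi$ integrable, and so $\mu$ would be bounded after all.

Thus $\mu$ is bounded and $\min\{1,\varphi\}$ is integrable. As $\varphi$ is Lipschitz in $u$, we have $|\dot\varphi|\le c\varphi$ for some $c$. Hence

$$\int_t^{t+1}\min\{1,\varphi\}\ge\min\{1,\exp(-c)\varphi(t)\}.$$

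It follows that $\varphi\to0$, and then that $\varphi$ is integrable. The trajectory has finite length, and its limit satisfies $e=0$ and $r=0$. ∎

The proof of Lemma 5 can also be adapted to nonquadratic objectives.

**Theorem 5.** *Consider a feasible problem in standard form with a bounded box $X$. Let $f$ be any $C^2$ function with $-\rho I\preceq\nabla^2f\preceq LI$ on $X$. If $\mu\sigma(A)^2>\rho\max\{2,L\}$ and $x(0)\in X$, then $(e,r)\to0$. Every cluster point $x^*$ of $x(t)$ is feasible and satisfies $-\nabla f(x^*)\in N_\Omega(x^*)$.*

*Proof.* The point $x(t)$ is an average of $x(0)$ and past values of $\tilde x$, so it stays in $X$. In particular $\dot u$ is bounded. With $Q=\nabla^2f(x(t))$, relations (6), (7) and (11)–(13) remain valid. Choose $L'>\max\{2,L\}$, so that $a>2$.

Put

$$H=s^Te+\tfrac12\|e\|^2+\tfrac\mu2\|b-Ax\|^2.$$

Because $\tilde x(t)$ maximizes $s(t)^Tv$ over $X$, we have $s^Te\ge0$ and $s^T\dot{\tilde x}=0$. Hence $H\ge0$, and

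$$\dot H=-e^TQe-\mu\|Ae\|^2-s^Te\le-e^TQe.$$

Define

$$V_3=\Phi+2\Gamma+\frac{\|e\|^2+\mu\|r\|^2+(a-2)H}{g}.$$

By (7) and (12),

$$\dot V_3\le-\frac1g\,e^T\pi(Q)e-\frac1g\|\dot e\|^2-\beta^2\le-D/c$$

for some $c>0$. By (13), $V_3$ is bounded below, so $D$ is integrable. Since $(e,r)$ is Lipschitz in $t$, it tends to zero.

Finally, $-\nabla f(x)-e=s-A^Tz$ belongs to $N_\Omega(\bar x)$, and $\bar x-x\to0$. The graph of $N_\Omega$ is closed, which proves the last assertion. ∎

By Theorem 3, the value of this threshold is optimal when $L\ge2$, and is within a factor of two of optimal otherwise.

## 4 Stability Analysis

We return to quadratic objectives. A KKT point may be a saddle point, so it matters which equilibria are stable. The network turns out to behave like an analytic gradient system [21], even at degenerate points.

**Theorem 6.** *Let the gain be constant, and let the assumptions of Theorem 2 or of Theorem 4(1) hold.*

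1. *An equilibrium $(x^*,y^*,z^*)$ is Lyapunov stable in $U$ if and only if $x^*$ is a local minimizer of* (1).
2. *Fix $Q,A,C,X$ and $\mu$. For almost every $(p,d,b)\in\Re^n\times\Re^m\times\operatorname{range}A$ that makes* (1) *solvable, $x(t)$ converges to a local minimizer from almost every initial state in $U$.*

*Proof.* Let $V$ be $V_1$ or $V_2$, as appropriate.

1) Suppose $x^*$ is a local minimizer. By (E1), (E3) and the finiteness of the set of equilibrium values,

$$0\le V-f(x^*)\le cD$$

in a neighborhood of $u^*$ in $U$. By (9), the length of a trajectory before it leaves this neighborhood is $O(\sqrt{D(u(0))})$. This tends to zero as $u(0)\to u^*$, which proves stability.

Suppose now that $x^*$ is not a local minimizer. Let $n_j$ be the outward normals of the inequalities active at $x^*$, including the bounds. The equilibrium provides multipliers $\kappa_j^*\ge0$, equal to the entries of $y^*$ on the rows of $C$, with

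$$-\nabla f(x^*)=\sum_j\kappa_j^*n_j-A^Tz^*.$$

The critical cone is

$$T=\{h: Ah=0,\ n_j^Th\le0\text{ for all }j,\ n_j^Th=0\text{ if }\kappa_j^*>0\}.$$

A KKT point of a QP is a local minimizer if and only if $h^TQh\ge0$ on $T$ [22]. Thus the minimum of $h^TQh$ over the unit vectors of $T$ is some $-\nu\in[-\rho,0)$. Let $h$ attain it. Then $h$ minimizes $v^T(Q+\nu I)v$ over $T$, and hence

$$-(Q+\nu I)h=\sum_j\kappa_j'n_j-A^Tz',$$

where $\kappa_j'=0$ if $n_j^Th<0$, and $\kappa_j'\ge0$ if $\kappa_j^*=0$.

For small $\varepsilon>0$, the point $v=x^*+\varepsilon(1+\nu)h$ is feasible. The multipliers $\kappa^*+\varepsilon\kappa'$ are nonnegative and supported on constraints active at $v$. Take the state

$$x=x^*+\varepsilon h,\qquad z=z^*+\varepsilon z',$$

with $y$ given by $\kappa^*+\varepsilon\kappa'$ on the active rows of $C$ and by zero on the others. The two multiplier equations show that

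$$x-\nabla f(x)-C^Ty+A^Tz-v\in N_X(v).$$

Hence $\tilde x=v$, $e=\varepsilon\nu h$ and $R=0$. Direct substitution gives

$$\Phi=f(x^*)-\tfrac12\varepsilon^2\nu(1+\nu),\qquad K=\tfrac12\varepsilon^2\nu^2(1-\nu).$$

In the two respective cases $\Gamma=0$ and $\Psi=\Phi$, so

$$V_1-f(x^*)=-\frac{\varepsilon^2\nu}{2g}\big[\pi(-\nu)+(a-1)\nu^2\big],\qquad V_2-f(x^*)=-\frac{\varepsilon^2\nu}{2}(1+\nu^2).$$

Both are negative. By (E1) and (E2), the trajectory from this state converges to an equilibrium with objective value below $f(x^*)$. There are finitely many equilibrium values, so all such equilibria lie outside a fixed neighborhood of $u^*$. Letting $\varepsilon\to0$ proves instability.

2) At an equilibrium, let $\xi$ and $\eta$ be the arguments of $\mathcal P_X$ and $(\cdot)^+$. Then $x=\mathcal P_X(\xi)$, $y=\eta^+$ and

$$p=x-Qx-C^Ty+A^Tz-\xi,\qquad d=y+Cx-\eta,\qquad b=Ax.$$

Here $z$ may be replaced by its projection onto $\operatorname{range}A$. The map $(\xi,\eta,z)\mapsto(p,d,b)$ is then Lipschitz between spaces of equal dimension. It sends the finitely many hyperplanes on which an activation has a break point to a null set. For data outside this set, (4) is affine in a ball around each equilibrium.

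Around an unstable equilibrium $u^*$, write the system as $\dot u=S(u-u^*)$. The vectors $v$ for which $\exp(tS)v$ is bounded on $t\ge0$ form a proper subspace $E$. A trajectory that remains in the ball lies in $u^*+E$.

Countably many such balls cover the unstable equilibria. A trajectory converging to one of these equilibria therefore lies, at some integer time, in a fixed countable union of proper affine subspaces. The flow maps are bi-Lipschitz, so the corresponding initial states form a null set. Part 1 completes the proof. ∎

## 5 Illustrative Examples

The following examples are analytical and involve no simulation.

*Example 1.* Let $G$ be the adjacency matrix of a graph with maximum degree $\Delta$, and consider

$$\text{minimize}\ -\frac{x^T(G+\frac12I)x}{2(\Delta+1)}\qquad\text{subject to}\ \sum_ix_i=1,\ x\ge0.$$

The local minimizers are exactly the uniform distributions on maximal cliques [23]. Here $\sigma(A)=1$, and we may take $\rho=L=(\Delta+\frac12)/(\Delta+1)<1$. Thus $\mu=1$ satisfies (10). The unmodified network (2) converges exponentially from every initial state, and its stable equilibria represent exactly the maximal cliques.

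*Example 2.* Consider a balanced transportation problem with $n_1$ suppliers, $n_2$ consumers and an arbitrary quadratic cost. This includes concave costs and the continuous relaxation of quadratic assignment.

The matrix $A$ is totally unimodular. Any $j$ independent columns contain a nonsingular $j\times j$ submatrix whose inverse has entries in $\{0,\pm1\}$, and hence norm at most $j$. Therefore $\sigma(A)\ge1/(n_1+n_2-1)$. Any gain

$$\mu>(n_1+n_2-1)^2\rho\max\{1,L\}$$

gives convergence for all linear cost terms and all feasible supplies and demands.

*Example 3.* The place of the substitution matters when inequalities are present. Minimize $-x^2-x$ subject to $x\le0$ and $x\in[-\frac14,1]$. The only KKT point is $(x,y)=(0,1)$.

Give the two equations of (2) arbitrary scaling factors $\lambda_x,\lambda_y>0$. The Jacobian at the KKT point is

$$\begin{pmatrix}\lambda_x&-\lambda_x\\ \lambda_y&0\end{pmatrix}.$$

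Its trace and determinant are positive, so no nonconstant trajectory of (2) converges. By Theorem 4, every trajectory of (4) in $U$ converges once $\mu$ is large enough.

## 6 Concluding Remarks

Feeding $\tilde x$ to the multipliers removes the need for convexity, at no cost in hardware, provided the multipliers are fast enough. For solvable QP in standard form, the exact requirement in terms of $\rho$, $L$ and $\sigma(A)$ is $\mu\sigma(A)^2>\rho\max\{1,L\}$. For general solvable QP and $y(0)\ge0$, one additional integrator gives convergence to a KKT point without slack variables, matrix inverses or any gain condition.

Two questions remain. The bound in Theorem 4(1) is only sufficient, and the exact threshold with inequality constraints is unknown. For the self-tuning network, we have proved neither a rate nor the avoidance of saddle points, because its final gain may lie below the thresholds obtained here.
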